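# A Short Proof of the Guarantee of Distributed Pareto Optimization for Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

DPOSS selects at most $k$ items from a ground set that is split arbitrarily among $m$ machines, each holding at most $n_{\max}$ items. For normalized monotone objectives, Qian, Li, Feng and Tang proved that it reaches the approximation ratio $(1-e^{-\gamma_{\min}})\max\{\alpha/m,\gamma_{\emptyset,k}/k\}$ within $O(k^2n_{\max}(1+\log m))$ expected first-round iterations, where $\alpha$, $\gamma_{\min}$ and $\gamma_{\emptyset,k}$ are submodularity ratios. We give a short, self-contained proof. One telescoping sum shows that some machine cannot get stuck below an $\alpha/m$ fraction of the optimum, and it is enough to follow a single machine. Under the same assumptions, the proof gives the ratio $\max\{(1-1/e)\alpha/m,\gamma_{\emptyset,k}/k\}$ within $2ek^2n_{\max}$ expected iterations, which implies the original theorem.

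## 1 Introduction

Subset selection asks for at most $k$ items that maximize a set function $f$. Maximum coverage and sparse regression are standard examples. For normalized monotone $f$, the greedy algorithm has approximation ratio $1-1/e$ if $f$ is submodular [Nemhauser *et al.*, 1978], and $1-e^{-\gamma}$ if $f$ has submodularity ratio $\gamma$ [Das and Kempe, 2011].

Pareto optimization matches these ratios by treating size as a second objective and evolving an archive of subsets. Friedrich and Neumann [2015] showed this in the submodular case, and Qian *et al.* [2015] introduced the POSS algorithm and analyzed it through the submodularity ratio. Both proofs wait for the archive to make $k$ greedy-like steps, an argument that remains in use [Wigney and Neumann, 2026].

For ground sets too large for one machine, Mirzasoleiman *et al.* [2016] analyzed a two-round greedy algorithm, and Barbosa *et al.* [2015] sharpened its analysis. Qian *et al.* [2018] used POSS in both rounds and called the result DPOSS. Their Theorem 1 is the guarantee quoted in the abstract, and theirs is the only proof of it that we know. It has three ingredients:

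1. a comparison of the optimal subsets of the individual machines with the global optimum;
2. a lemma, cited from [Qian *et al.*, 2016], on progress towards each of these local optima;
3. an analysis of the $m$ archives together, which tracks the slowest level and the number of machines at that level.

In this paper we avoid local optima altogether. If every machine held a subset of low value that no single item improves much, the union of these subsets with a global optimum would be worth less than the optimum. This one observation replaces the first two ingredients. It also singles out a machine before the run begins, so the third ingredient reduces to the usual $k$ waits on one archive. For normalized monotone $f$, the parameter $\gamma_{\min}$ and the factor $1+\log m$ then disappear from the theorem.

Sections 2 and 3 recall the problem and POSS. Section 4 describes DPOSS and contains the proof, and Section 5 concludes.

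## 2 Subset Selection

Let $V$ be a set of $n$ items and let $1\le k\le n$. Throughout, $f:2^V\to\mathbb R$ is *normalized*, i.e., $f(\emptyset)=0$, and *monotone*, i.e., $f(L)\le f(S)$ for $L\subseteq S$. We write $v$ for $\{v\}$, and $\Delta(v\mid S)=f(S\cup v)-f(S)$ for the gain of $v$ with respect to $S$.

Two ratios measure how far $f$ is from being submodular. In both, terms with denominator zero are omitted.

**Definition 1** ($\gamma$-Submodularity Ratio [Das and Kempe, 2011])**.** For $S\subseteq V$,
$$\gamma_{S,k}=\min_{L\subseteq S,\ |A|\le k,\ A\cap L=\emptyset}\ \frac{\sum_{v\in A}\Delta(v\mid L)}{f(L\cup A)-f(L)}.$$
We also put $\gamma_{\min}=\min_{|S|=k-1}\gamma_{S,k}$.

**Definition 2** ($\alpha$-Submodularity Ratio [Zhang and Vorobeychik, 2016])**.**
$$\alpha=\min_{L\subseteq S\subseteq V,\ v\notin S}\ \frac{\Delta(v\mid L)}{\Delta(v\mid S)}.$$

**Definition 3** (Subset Selection)**.** Call $S\subseteq V$ *feasible* if $|S|\le k$. The task is to find a feasible set with the largest value of $f$.

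Fix an optimal feasible set $O$ and let $OPT=f(O)$. We assume $OPT>0$, since otherwise every feasible set is optimal. The ratios above then lie in $[0,1]$.

## 3 The POSS Algorithm

POSS minimizes the pair $(f_1(S),|S|)$, where $f_1(S)=-f(S)$ if $|S|<2k$ and $f_1(S)=+\infty$ otherwise. A set *weakly dominates* another if it is no worse in either coordinate. It *dominates* the other if it is also better in one of them.

**Algorithm 1** (POSS on a ground set $W$, with $T$ iterations)

1. Start with the archive $P=\{\emptyset\}$.
2. Repeat $T$ times:
   - Pick $S\in P$ uniformly at random. Obtain $S'$ from $S$ by switching the membership of each item of $W$ independently with probability $1/|W|$.
   - Unless a member of $P$ dominates $S'$, delete the members that $S'$ weakly dominates and insert $S'$.
3. Return a feasible member of $P$ with the largest value.

We use two standard properties of this procedure [Qian *et al.*, 2015].

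**(P1)** *Once a feasible set $S$ has appeared, $P$ always contains a set of size at most $|S|$ and value at least $f(S)$.* This holds because a set is rejected or deleted only in favor of one that weakly dominates it. In particular, $\emptyset$ never leaves $P$.

**(P2)** *Whatever the history, for given $S\in P$ and $v\in W\setminus S$, the next iteration generates $S\cup v$ with probability at least $1/(2ek|W|)$.* No member of $P$ weakly dominates another, so the members have distinct sizes. These sizes are below $2k$, because $\emptyset$ dominates all larger sets. Hence $S$ is picked with probability at least $1/(2k)$. The item $v$ alone is then switched with probability $\frac1{|W|}(1-\frac1{|W|})^{|W|-1}\ge\frac1{e|W|}$.

## 4 The DPOSS Algorithm

**Algorithm 2** (DPOSS, with parameters $T_1,\dots,T_{m+1}$)

1. Split $V$ arbitrarily into nonempty parts $V_1,\dots,V_m$.
2. In parallel, machine $i$ runs POSS on $V_i$ for $T_i$ iterations and obtains $S_i$.
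3. Run POSS on $S_1\cup\dots\cup S_m$ for $T_{m+1}$ iterations and obtain $S_{m+1}$.
4. Return the best of $S_1,\dots,S_{m+1}$.

Fix the partition, and put
$$n_{\max}=\max_i|V_i|,\qquad p=\frac1{2ekn_{\max}},\qquad B=\frac{\alpha}{m}\,OPT.$$

Theorem 1 rests on Lemma 1, which says that on some machine every set can close a $1/k$ fraction of its gap to $B$ by adding one item. The lemma has two precedents. Telescoping with Definition 2 is used in Lemma 1 of [Qian *et al.*, 2018], where it is applied to $O$ alone. Measuring each optimal item against the partial solution on its own machine is used for submodular functions in Appendix A of [Barbosa *et al.*, 2015]. The two waiting arguments in the proof of Theorem 1 adapt known ideas. The best single item is considered in [Mirzasoleiman *et al.*, 2016; Qian *et al.*, 2018], and the levels come from [Friedrich and Neumann, 2015; Qian *et al.*, 2015].

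**Lemma 1.** *There is a machine $i$ such that, for every $S\subseteq V_i$ with $f(S)<B$, some $v\in V_i\setminus S$ satisfies*
$$\Delta(v\mid S)\ge (B-f(S))/k.$$

*Proof.* Otherwise every $V_i$ contains a set $X_i$ with $f(X_i)<B$ and $\Delta(v\mid X_i)<(B-f(X_i))/k$ for all $v\in V_i\setminus X_i$.

Build $X_1\cup\dots\cup X_m\cup O$ one item at a time, inserting the items of the sets $X_i$ first and the remaining items of $O$ last. By monotonicity, the gains of these insertions total at least $OPT$. By Definition 2, $\alpha$ times the gain of an insertion is at most the gain of the same item with respect to any subset of the earlier items. For an item of $X_i$, take this subset to be the earlier items of $X_i$; the resulting bounds add up to $f(X_i)$. For a remaining item of $O\cap V_i$, take it to be $X_i$. This gives
$$\alpha\,OPT\ \le\ \sum_{i=1}^m\Big(f(X_i)+\sum_{v\in (O\cap V_i)\setminus X_i}\Delta(v\mid X_i)\Big).\tag{1}$$
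Each inner sum has at most $k$ terms, so it is less than $B-f(X_i)$. The right side is therefore less than $mB=\alpha\,OPT$, a contradiction. $\square$

As in [Qian *et al.*, 2018], the expected number of iterations refers to a hitting time: the first round is run until the stated quality has been reached.

**Theorem 1.** *For a normalized monotone $f$ and any partition of $V$, DPOSS using $\mathbb E[\max_{1\le i\le m}T_i]\le 2ek^2n_{\max}$, and any $T_{m+1}$, finds a set $S$ with $|S|\le k$ and*
$$f(S)\ \ge\ \max\Big\{\Big(1-\frac1e\Big)\frac{\alpha}{m},\ \frac{\gamma_{\emptyset,k}}{k}\Big\}\cdot OPT\ \ge\ (1-e^{-\gamma_{\min}})\max\Big\{\frac{\alpha}{m},\ \frac{\gamma_{\emptyset,k}}{k}\Big\}\cdot OPT.\tag{2}$$

*Proof.* The second inequality holds because $\gamma_{\min}\le1$. For the first, let $T_1=\dots=T_m$ be the first time at which some archive contains a feasible set of the required value. By (P1), the output is at least as good as this set. The instance determines which term of the maximum is larger. It therefore suffices to show, for each term separately, that some machine reaches it within $k/p=2ek^2n_{\max}$ expected iterations.

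*The term $\gamma_{\emptyset,k}/k$.* Definition 1 gives $\sum_{v\in O}f(v)\ge\gamma_{\emptyset,k}OPT$, so some item $v$ has $f(v)\ge\gamma_{\emptyset,k}OPT/k$. By (P1) and (P2), the machine holding $v$ generates $\{v\}$ from $\emptyset$ within $1/p$ expected iterations.

*The term $(1-1/e)\alpha/m$.* Follow the machine given by Lemma 1. Let $c_0=0$ and $c_{j+1}=(1-\frac1k)c_j+\frac Bk$. Then $c_j\le B$ for all $j$, and $c_k=(1-(1-\frac1k)^k)B\ge(1-\frac1e)B$. For $0\le j\le k$, say that *level $j$ holds* if the archive contains a set $S$ with $|S|\le j$ and $f(S)\ge c_j$. Level $0$ always holds, and by (P1) no level is ever lost.

Suppose that level $j<k$ holds through a set $S$, while level $j+1$ does not hold. Then $f(S)<c_{j+1}\le B$, so Lemma 1 supplies an item $v$ with
$$f(S\cup v)\ \ge\ \Big(1-\frac1k\Big)f(S)+\frac Bk\ \ge\ c_{j+1}.$$
By (P2) and (P1), the next iteration establishes level $j+1$ with probability at least $p$, whatever the history. Each level thus costs at most $1/p$ expected iterations, and level $k$ holds after at most $k/p$ expected iterations. $\square$

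This proves Theorem 1 of [Qian *et al.*, 2018] in full. The following two remarks, which the proof does not use, cover other ways of stopping the first round.

**Remark 1** (Fixed budgets)**.** The waiting bounds above hold from every reachable archive. By Markov's inequality, each block of $b=\lceil 2k/p\rceil$ iterations therefore succeeds with probability at least $1/2$, whatever came before. With deterministic budgets $T_1,\dots,T_m\ge rb$, for a positive integer $r$, the guarantee (2) holds with probability at least $1-2^{-r}$.

**Remark 2** (Waiting for every machine)**.** The original proof runs machine $i$ until the time $\tau_i$ at which it holds a feasible set of value at least $(1-e^{-\gamma_{\min}})f(O_i)$, where $O_i$ is a best feasible subset of $V_i$. The original bounds for this rule are also easy to recover.

If $S\subseteq V_i$, $|S|<k$ and $f(S)<f(O_i)$, then Definition 1 with $L=S$ and $A=O_i\setminus S$ gives an item of $V_i$ with gain at least $\frac{\gamma_{\min}}k(f(O_i)-f(S))$. The level argument thus applies to machine $i$, with $f(O_i)$ in place of $B$ and $\gamma_{\min}/k$ in place of $1/k$. As in Remark 1, $\Pr[\tau_i>rb]\le2^{-r}$, and a union bound gives
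$$\mathbb E[\max_i\tau_i]\le b\sum_{r\ge0}\min\{1,m2^{-r}\}\le b(3+\log_2m)=O(k^2n_{\max}(1+\log m)).$$
Inequality (1) is valid for arbitrary $X_i\subseteq V_i$, and taking $X_i=O\cap V_i$ gives $\max_if(O_i)\ge B$. The best single item gives $\max_if(O_i)\ge\gamma_{\emptyset,k}OPT/k$. So the output under this rule meets the rightmost bound in (2).

## 5 Conclusion

For normalized monotone objectives, the guarantee of DPOSS follows from one telescoping inequality and at most $k$ waits on one machine. The argument uses neither local optima nor a joint analysis of the machines. It also removes $\gamma_{\min}$ from the approximation ratio and $1+\log m$ from the expected number of iterations. Like the original proof, it draws no benefit from the second round, so it does not explain why DPOSS comes close to centralized POSS in the experiments of [Qian *et al.*, 2018].

## References

[Barbosa *et al.*, 2015] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, pages 1236–1244, 2015. Appendix A refers to the full version, arXiv:1502.02606.

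[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, pages 1057–1064, 2011.

[Friedrich and Neumann, 2015] T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation*, 23(4):543–558, 2015.

[Mirzasoleiman *et al.*, 2016] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause. Distributed submodular maximization. *Journal of Machine Learning Research*, 17(238):1–44, 2016.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14(1):265–294, 1978.

[Qian *et al.*, 2015] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. In *NIPS*, pages 1765–1773, 2015.

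[Qian *et al.*, 2016] C. Qian, J.-C. Shi, Y. Yu, K. Tang, and Z.-H. Zhou. Parallel Pareto optimization for subset selection. In *IJCAI*, pages 1939–1945, 2016.

[Qian *et al.*, 2018] C. Qian, G. Li, C. Feng, and K. Tang. Distributed Pareto optimization for subset selection. In *IJCAI*, pages 1492–1498, 2018.

[Wigney and Neumann, 2026] L. Wigney and F. Neumann. Analysis of multitasking Pareto optimization for monotone submodular problems. arXiv:2604.15068, 2026.

[Zhang and Vorobeychik, 2016] H. Zhang and Y. Vorobeychik. Submodular optimization with routing constraints. In *AAAI*, pages 819–826, 2016.
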